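# Tracking the Mean-Field Limit Beyond Fixed Output Weights: Escape Times, a Sharp Width Threshold and Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory describes the training of a two-layer network by its infinite-width limit. The general bounds behind this description need a width exponential in the training time. Recent work has shown that polynomial width suffices for single-index targets when the output weights are fixed. We determine the width needed when both layers are trained. We consider population gradient flow on the square loss from an initialization of order one, with ReLU or smooth activations, and any polynomial multi-index target whose first degree visible to the activation is $k\ge3$. We first compute the time to escape the initial plateau at every width $m$ from polynomial to infinite. It is of order $(d/\log m)^{k/2-1}$ at polynomial width, but only $d^{1-2/k}$ at infinite width. We then prove that following the limit through this escape takes $\exp(\Theta(d^{1-2/k}))$ neurons. For pure Hermite targets the threshold is sharp and lies at $\log m=k^{-2/k}(d/2)^{1-2/k}$. The exponential dependence on time is therefore necessary already for a ReLU network learning one Hermite polynomial. The proof controls the interaction between neurons through a finite symmetrized network, which remains a valid reference at widths where the limit does not.

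## 1 Introduction

Much of the theory of feature learning in two-layer networks is carried out at infinite width, where training becomes a gradient flow on measures [CB18, MMN18]. To apply this theory to an actual network, one must know how many neurons are needed to follow the limit. Grönwall's inequality gives a sufficient width that is exponential in the training time [MMN18, MMM19]. In their ICM survey of homogeneous networks, Bach and Chizat [BC21] list the lack of any better estimate as an open problem.

The question matters most when training starts with a long plateau. This happens for targets
$$f_*(x)=g(x_1,\dots,x_r),\qquad x\sim N(0,I_d),$$
that have no Hermite component of low degree [BGJ21, ABM23]. Glasgow, Wu and Bruna [GWB25] proved that polynomial width suffices through such a plateau, for well-specified single-index targets, neurons on the sphere and fixed output weights. Glasgow and Bruna [GB26] single out these dimension-dependent plateaus as a case in which new tools are needed to avoid exponential widths.

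We show that exponential widths cannot be avoided once the output weights are trained, and we find the exponent.

**Theorem 1.1 (Informal version of Theorems 3.1 and 3.2).** *Train both layers of a two-layer ReLU network on a Hermite target of even degree $k\ge4$. For widths $m\ge\mathrm{poly}(d)$, the plateau lasts for a time of order*
$$\min_{s\le\log m}\ \big[(d/s)^{k/2-1}+s\big].$$
*Let $s_*=k^{-2/k}(d/2)^{1-2/k}$. The network follows its mean-field limit through the escape if $\log m\ge1.01\,s_*$, and fails to do so if $\log m\le0.99\,s_*$.*

The formula comes from a competition between rarity and speed. A fraction $e^{-s}$ of the neurons starts with squared overlap $2s/d$ with the target subspace. These neurons align after a time of order $(d/s)^{k/2-1}$. Their weights then grow exponentially, and they need a further time of order $s$ to make up for their rarity. The limit always uses the best value of $s$, while a finite network only contains $s\le\log m$.

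### 1.1 Related works, key challenges and our contributions

**Propagation of chaos over long times.** Beyond [GWB25], polynomial-width approximations are known for quartic targets learned in logarithmic time [MHD+23], and when the square root of the mean-field loss has time integral $O(\log d)$ [GB26]. These are upper bounds on the width. Our first contribution is a lower bound together with a matching upper bound. In particular, no estimate of the form $\mathrm{poly}(d)\,e^{o(t)}m^{-c}$ holds for the distance at time $t$ between a ReLU network and its limit.

**Escape times.** The equation $\dot\alpha\approx c\,\alpha^{k-1}$ for the overlap of one neuron underlies the information exponent of [BGJ21]. Ren, Nichani, Wu and Lee [RNWL25] obtain sharp transition times for homogeneous networks in terms of the initial overlaps. They use a small initialization and an activation with no low-degree components. Arnaboldi et al. [AKLS23] study the effect of width when $k=2$. Our second contribution is the escape time at all widths, from an initialization of order one. The activation may have low-degree components and need not match the target.

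**Rare neurons.** That homogeneous infinite-width networks amplify very small amounts of mass is the mechanism behind the convergence results of [CB18, WLLM19], and our level-set argument follows [CB18]. Our threshold is analogous to the freezing transition of the random energy model [Der81, BBM05], where an average of exponentials stops obeying the law of large numbers. The summands there are independent, whereas neurons interact.

**Symmetry-based control of the interaction.** At polynomial width the target exerts a force of about $d^{-(k-1)/2}$ on a neuron. The energy bound on the network output is about $d^{-k/4}$, which is much larger. So the interaction cannot be dropped on the basis of its size, and it cannot be read off from a limit that the network does not follow.

We use the idea of Zhou, Xu, Du and Fazel [ZXDF26], who compare a finite network with its own symmetrization in order to prove that it learns orthogonal multi-index models. They note that the better-aligned particles of the limit make a direct coupling difficult, but do not study whether the two networks actually differ. We symmetrize only the neurons of moderate initial overlap, a truncation in the spirit of [LMZ20]. We then show that the energy dissipated by typical neurons bounds the force on rare ones.

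## 2 Preliminaries and problem setup

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(N(0,I_d))$, and $|\cdot|$ for the Euclidean norm. All limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants, including those in $\lesssim$ and $\asymp$, depend only on the activation and on $g$ unless we say otherwise. The spherical gradient is $\nabla_S$.

**Setup.** The target is $f_*(x)=g(x_1,\dots,x_r)$ for a fixed polynomial $g$. For a unit vector $u$ let $\sigma_u(x)=\sigma(u\cdot x)$. The network is
$$f=\frac1m\sum_{i=1}^m\phi(\theta_i),\qquad \phi(a,w)=a\,|w|\,\sigma_{w/|w|}.$$
For ReLU this is the usual neuron $a(w\cdot x)_+$. Initially the $a_i$ are uniform signs and the $w_i$ are uniform on the unit sphere, all independent. Training is gradient flow on $\mathcal L(f)=\frac12\|f-f_*\|^2$:
$$\dot\theta_i=-m\nabla_{\theta_i}\mathcal L=V_f(\theta_i),\qquad V_h(\theta):=\nabla_\theta\langle f_*-h,\phi(\theta)\rangle. \tag{1}$$

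We write $\operatorname{avg}$ for the average over neurons, and $\operatorname{avg}_{\mathcal A}X=\operatorname{avg}(\mathbf 1_{\mathcal A}X)$. The *mean-field limit* is the case $m=\infty$. It has one neuron for each initial point, and $\operatorname{avg}$ is the expectation under the initial law. Its output is $f^\infty$.

The flow preserves $a^2-|w|^2$. So each neuron has a fixed sign $\epsilon$, a mass $\mu=a^2=|w|^2$ and a direction $u=w/|w|$. With $\Psi_t(u)=\langle f_*-f_t,\sigma_u\rangle$ and $M=\operatorname{avg}\mu$,
$$\dot u=\epsilon\nabla_S\Psi(u),\qquad \dot\mu=2\epsilon\Psi(u)\mu, \tag{2}$$
$$-\dot{\mathcal L}=\operatorname{avg}\mu\,(2\Psi^2+|\nabla_S\Psi|^2),\qquad \dot M=2\langle f_*-f,f\rangle. \tag{3}$$

**Hermite expansion and the target potential.** Let $\alpha=(u_1,\dots,u_r)$ be the overlap of $u$ with the target subspace. By the Hermite expansion,
$$F(\alpha):=\langle f_*,\sigma_u\rangle$$
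is a polynomial that does not depend on $d$. Its homogeneous part $F_j$ is nonzero exactly when both $\sigma$ and $g$ have a Hermite component of degree $j$.

**Assumption 1.** *The activation is ReLU, or it is $C^2$ with $\sigma''$ of polynomial growth. The polynomial $F$ is nonzero and its lowest degree $k$ is at least $3$.*

For ReLU this says that $g$ has no component of degree at most two, and that $k$ is its lowest even degree. Put
$$\kappa=\max_{|\alpha|=1}|F_k(\alpha)|,\qquad b=\max_{|\alpha|\le1}|F(\alpha)|.$$
Replacing $f_*$ by $-f_*$ if necessary, we assume that $\max_{|\alpha|=1}F_k=\kappa$. The next assumption is used only for sharp constants. It says that the fastest routes away from the origin lead to a global maximum.

**Assumption 2.** *For some $\eta_0>0$, every solution of $\dot\alpha=(I-\alpha\alpha^\top)\nabla F(\alpha)$ that starts with $0<|\alpha|\le\eta_0$ and $F_k(\alpha/|\alpha|)\ge\kappa-\eta_0$ satisfies $F(\alpha(t))\to b$.*

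It holds, with $b=\kappa$, whenever $F$ is homogeneous (Appendix A). Writing $h_k$ for the normalized Hermite polynomial, examples are $h_k(x_1)$, the Gaussian parity $x_1\cdots x_k$, and $\sum_{j\le r}h_k(x_j)$.

## 3 Main Results

For a small constant $\delta>0$, the *escape time* is the time of weak recovery,
$$T_m=\inf\{t:\langle f_t,f_*\rangle\ge\delta\}.$$
Define
$$A(s)=\frac{(d/2s)^{k/2-1}}{k(k-2)\kappa},\qquad \Lambda_m=\min_{0<s\le\log m}\Big[A(s)+\frac s{2b}\Big].$$
The function in brackets is strictly convex. Its minimizer over all $s>0$ and its minimum are
$$s_*=\Big(\frac b{k\kappa}\Big)^{2/k}\Big(\frac d2\Big)^{1-2/k},\qquad \Lambda_\infty=\frac{k\,s_*}{2b(k-2)}=\frac k2A(s_*).$$

**Theorem 3.1 (Escape time at every width).** *Under Assumption 1 there are constants $\delta_0,C_0,K>0$ with the following property. Fix $\delta\in(0,\delta_0]$ and $\eta\in(0,1)$, and let $d^{C_0}\le m\le\infty$. Then w.h.p.:*

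*(a) $\sup_{t\le(1-\eta)\Lambda_m}\|f_t\|=o(1)$, and $(1-\eta)\Lambda_m\le T_m\le K\Lambda_m$.*

*(b) If $\log m=o(s_*)$, or if Assumption 2 holds, then $T_m\le(1+\eta)\Lambda_m$.*

**Theorem 3.2 (Width threshold).** *In the same setting there are constants $0<c_-<1<c_+$ and $c>0$ such that w.h.p.:*

*(a) If $\log m\le c_-s_*$, then $\|f_t-f^\infty_t\|\ge\delta/\|f_*\|-o(1)$ at $t=T_\infty$.*

*(b) If $\log m\ge c_+s_*$, then $\|f_t-f_t^\infty\|\le e^{-cs_*}$ for all $t\le T_\infty+d^{1/7}$.*

*Under Assumption 2, any constants $c_-<1<c_+$ may be used, with $c$ depending on $c_+$.*

The table summarizes both theorems under Assumption 2. Times are given up to a factor $1+o(1)$.

| Width $m\ge d^{C_0}$ | Escape time | ReLU with $f_*=h_4(x_1)$, where $s_*=\sqrt{d/8}$ | Follows the limit |
|---|---|---|---|
| $\log m=o(s_*)$ | $A(\log m)$ | $\sqrt{3\pi}\,d/(4\log m)$ | no |
| $\log m=cs_*$, $c<1$ | $A(cs_*)+cs_*/2b$ | $\frac12(c+c^{-1})\sqrt{6\pi d}$ | no |
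| $\log m\ge cs_*$, $c>1$ | $\Lambda_\infty$ | $\sqrt{6\pi d}$ | yes |

The limit escapes in time $o(d)$ for every $k$, whereas polynomial-width networks need time $d^{k/2-1-o(1)}$. In terms of the training time, the critical width under Assumption 2 is $\exp\big((2b(1-2/k)+o(1))\,T_\infty\big)$. We have not optimized $C_0$, and we make no claim about widths below $d^{C_0}$.

Sections 4 to 6 describe the proof. The appendices give the details.

## 4 Symmetry in Dynamics

Fix $m$, and write
$$\Lambda=\Lambda_m,\qquad \ell=\min(\log m,s_*),\qquad \rho^2=2\ell/d,\qquad y=|\alpha|^2+1/d.$$
Then $\Lambda=A(\ell)+\ell/2b$ lies between $A(\ell)$ and $\frac k2A(\ell)$. Hence
$$\Lambda\asymp\rho^{2-k},\qquad d^{-1}\ll\rho^2\ll1,\qquad d^{1/3}\lesssim\Lambda\ll d^{k/2-1}. \tag{4}$$

**Core neurons.** The *rarity* of a neuron is $S=d|\alpha(0)|^2/2$. The *core* is $\mathcal C=\{S\le\vartheta^2\ell\}$, where $\vartheta\le1/2$ is a constant chosen in Lemma 5.1.

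The critical values of $F$ on the sphere form a finite set that does not depend on $d$ (Appendix A). Let $b_0\le b$ be the smallest of their nonzero absolute values. We set
$$K=5b/b_0,\qquad C_0=6k/\vartheta^2,\qquad \zeta=d^{-k}.$$

**The symmetrized network.** Let $\Pi$ average a function over all orthogonal transformations of the last $d-r$ coordinates. It is an orthogonal projection, and $\Pi f_*=f_*$. Following [ZXDF26], we replace each core neuron by its orbit:
$$\dot{\check\theta}_i=V_{\tilde f}(\check\theta_i),\qquad \check\theta_i(0)=\theta_i(0),\qquad \check f=\operatorname{avg}_{\mathcal C}\phi(\check\theta),\qquad \tilde f=\Pi\check f. \tag{5}$$
This is the gradient flow of $\mathcal L(\tilde f)$. Its potential is $\tilde\Psi=F-G$, where $G_t(\alpha)=\langle\tilde f_t,\sigma_u\rangle$ depends only on $\alpha$.

**Claim 4.1.** *Given all signs and initial overlaps, $\mathbb E\|\check f_t-\tilde f_t\|^2\lesssim m^{-1}\operatorname{avg}_{\mathcal C}\check\mu^2$.*

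*Proof.* Write $\check u_i=(\check\alpha_i,\sqrt{1-|\check\alpha_i|^2}\,v_i)$. Since $\tilde\Psi$ depends only on $\alpha$, each $v_i$ is constant in time. The function $\Pi\phi(\check\theta_i)$ is the average of $\phi(\check\theta_i)$ over $v_i$. So the variables $(\epsilon_i,\check\alpha_i,\check\mu_i)$ obey a closed system, and given these variables the $v_i$ are independent and uniform. Thus $\check f-\tilde f$ is an average of independent centered terms of norm $O(\check\mu_i)$. ∎

Symmetrization also smooths the potential, even for ReLU.

**Lemma 4.2.** *Fix $p$ and let $d$ be large. If $h=\Pi h$, then $\alpha\mapsto\langle h,\sigma_u\rangle$ is $C^p$ on $\{|\alpha|\le1/2\}$, and its derivatives up to order $p$ are at most $C_p\|h\|$.*

## 5 Training dynamics of the symmetrized network

**Lemma 5.1.** *If $\vartheta$ is a small enough constant, then w.h.p. there are functions $\tilde\beta,\tilde\gamma,\lambda\ge0$ on $[0,K\Lambda]$ with*
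$$\int\tilde\beta^2=o(1/d),\qquad\int\tilde\gamma=o(1),\qquad\int\lambda\lesssim1,$$
*such that the following hold on this interval.*

*(a) Uniformly over the core, $|\check\alpha_i|\le\rho$ and $|\check\theta_i(t)-\check\theta_i(0)|=o(1)$.*

*(b) For $|\alpha|\le1/2$, we have $|\nabla G|\le\tilde\beta\,y^{(k-2)/4}$ and $|G|\le\tilde\gamma+y^{k/2}$.*

*(c) For $|\alpha|\le2\rho$, the function $F-G$ and its first two derivatives are bounded by $\lambda$.*

The core barely reduces the loss, so by (3) the gradient of $\tilde\Psi$ is small at typical neurons, on average over time. For a general potential in $d$ variables this would say little about the force on a rare neuron. But $G$ is a smooth function of only $r$ variables. Its gradient at typical neurons determines its low-order Taylor coefficients, and Lemma 4.2 controls the remainder. See Appendix C.

## 6 Coupling the symmetrized network and the actual network

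### 6.1 An effective equation for rare neurons

Let $Z(t)=\operatorname{avg}_{\mathcal C^c}\mu$ be the mass outside the core in the actual network, and put
$$\tau=\min\big(K\Lambda,\ \inf\{t:Z(t)\ge\zeta\}\big).$$

**Lemma 6.1 (Coupling).** *W.h.p., uniformly on $[0,\tau]$, core neurons have $|\alpha|\le2\rho$ and stay within $o(1)$ of their initial points. Also $M\le2$ and $\|f\|=o(1)$. There are functions $\beta,\gamma\ge0$ with $\int_0^\tau\beta^2=o(1/d)$ and $\int_0^\tau\gamma=o(1)$ such that, at every $u$ with $|\alpha|\le1/2$,*
$$|\nabla_S(\Psi-F)|\le\beta\,y^{(k-2)/4},\qquad|\Psi-F|\le\gamma+y^{k/2}. \tag{6}$$

For a neuron let $q=\epsilon F_k(\alpha/|\alpha|)\le\kappa$, with $q=0$ if $\alpha=0$. Equations (2) and (6) and Young's inequality give, for $t\le\tau$, $|\alpha|\le1/2$ and any $\eta>0$,
$$\big|\dot y-2kq|\alpha|^k\big|\le(C|\alpha|+\eta)\,y^{k/2}+\beta^2/\eta,\qquad\Big|\frac{d}{dt}\log\mu\Big|\lesssim y^{k/2}+\gamma. \tag{7}$$
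The total effect of the term $\beta^2/\eta$ is $o(1/d)$, which is less than the squared overlap of a typical neuron.

### 6.2 Training dynamics in stages

The following statements hold w.h.p. for each sufficiently small fixed $\eta>0$. They are proved in Appendix E.

**Stage 1: search.** A neuron of rarity $S$ keeps a small overlap until about time $A(S)$.

**Lemma 6.2.** *Every neuron outside the core with $S\le s_*/\eta$ has $y\le C_\eta\,y(0)=o(1)$ and $\mu\le2$ for $t\le\min(\tau,(1-\eta)A(S))$.*

**Stage 2: alignment.** Neurons that point in a nearly optimal direction attain this time.

**Lemma 6.3.** *Suppose a neuron has $\rho/2\le|\alpha|\le\eta$ and $q\ge\kappa-\eta$ at a time $t_0\le\tau$. Until $|\alpha|=\eta$ or $t=\tau$, it has $q\ge\kappa-2\eta$ and $\mu\asymp\mu(t_0)$. This period lasts at most*
$$(1+C\eta)\,\frac{|\alpha(t_0)|^{2-k}}{k(k-2)\kappa}.$$

**Stage 3: amplification.** Aligned neurons gain mass exponentially, at a rate of at most $2b+o(1)$. Summing over rarities gives the escape time.

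**Lemma 6.4.** *(a) $\tau\ge(1-\eta)\Lambda$.*

*(b) $\tau\le(1+\eta)A(\ell)+2\ell/b_0$. Under Assumption 2, $\tau\le(1+\eta)\Lambda$.*

*(c) If $\delta_0$ is a small enough constant, then $\tau<T_m\le\tau+O(\log d)$.*

*Proof of Theorem 3.1.* Lemmas 6.1 and 6.4 give $\|f_t\|=o(1)$ up to time $(1-\eta)\Lambda$, and $(1-\eta)\Lambda\le T_m\le(4b/b_0)\Lambda+O(\log d)\le K\Lambda$. If $\log m=o(s_*)$, then $\ell=o(A(\ell))$. So in both cases of part (b), the claim follows from Lemma 6.4(b,c) with a smaller $\eta$. ∎

*Proof of Theorem 3.2(a).* If $c_-$ is small, then $\Lambda_m\ge A(c_-s_*)\ge2K\Lambda_\infty\ge2T_\infty$. Under Assumption 2 and for any $c_-<1$, the ratio $\Lambda_m/\Lambda_\infty$ exceeds a constant greater than one, while $T_\infty=(1+o(1))\Lambda_\infty$. In both cases Theorem 3.1(a) gives $\|f_t\|=o(1)$ at $t=T_\infty$. At that time $\langle f^\infty_t,f_*\rangle=\delta$. ∎

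Theorem 3.2(b) is proved in Appendix F. Above the threshold the network contains exponentially many neurons of rarity close to $s_*$. They pass through their unstable alignment stage while the coupling error is exponentially small, and they are stable afterwards. All other neurons outside the core carry negligible mass.

## 7 Conclusion

We determined how wide a two-layer network must be to follow its mean-field limit through the initial plateau when both layers are trained. The limit escapes by means of neurons that occur with probability $\exp(-\Theta(d^{1-2/k}))$, and a finite network follows it only if it is wide enough to contain them. Comparison with a symmetrized network gives the escape time on both sides of this threshold.

Our results concern population gradient flow from a balanced initialization, up to and slightly beyond the first escape. Finite samples, unbalanced initial weights, later plateaus and the critical window $\log m=(1+o(1))s_*$ remain open.

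## A Omitted results and proofs in Sections 2 and 4

**Lemma A.1 (Regularity).** *Let $\theta,\theta'$ lie in the same cone $\{a=\epsilon|w|\}$, and put $R=|\theta|+|\theta'|$.*

*(a) $\|D\phi(\theta)\|\lesssim|\theta|$ and $\|\phi(\theta)-\phi(\theta')\|\lesssim R|\theta-\theta'|$. In particular $|\langle h,\sigma_u\rangle|+|\nabla_S\langle h,\sigma_u\rangle|\lesssim\|h\|$.*

*(b) $\|\phi(\theta')-\phi(\theta)-D\phi(\theta)(\theta'-\theta)\|\lesssim R^{1/2}|\theta-\theta'|^{3/2}$.*

*(c) Along a geodesic with unit velocity $v$, the second derivative of $u\mapsto\langle\sigma_u,\sigma_{u'}\rangle$ is $O(|u\cdot u'|+|v\cdot u'|)$. If $h$ is a network of total mass $M_h$, then $V_h$ is $O(1+M_h)$-Lipschitz on each cone.*

*Proof.* Consider the region $|w|\asymp1$, $|a|\lesssim1$. For smooth $\sigma$, the first two directional derivatives of $\phi$ are sums of terms $\sigma^{(j)}(u\cdot x)$ multiplied by at most two Gaussian linear forms of bounded variance. So they are bounded in $L^2$.

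For ReLU, $D\phi(\theta)(a',w')=a'(w\cdot x)_++a\mathbf 1_{w\cdot x>0}\,w'\cdot x$. Two half-spaces at angle $\varphi$ differ on a set where $(w'\cdot x)^2$ has integral $O(\varphi|w'|^2)$, by polar coordinates in the plane of their normals. In both cases $D\phi$ is therefore bounded and $\frac12$-Hölder on the region. By 2-homogeneity this gives (a) and (b) when $|\theta-\theta'|\le R/10$. Otherwise each term on the left is $O(R^2)$, which suffices.

For (c), write $\langle\sigma_u,\sigma_{u'}\rangle=\mathcal K(\varrho)$ with $\varrho=u\cdot u'$. The second derivative is $\mathcal K''(\varrho)(v\cdot u')^2-\varrho\,\mathcal K'(\varrho)$. For smooth $\sigma$, both $\mathcal K'$ and $\mathcal K''$ are bounded. For ReLU,
$$\mathcal K'=\frac{\pi-\arccos\varrho}{2\pi},\qquad\mathcal K''=\frac1{2\pi\sqrt{1-\varrho^2}},\qquad|v\cdot u'|\le\sqrt{1-\varrho^2}.$$
The Lipschitz bound follows from $V_h(\theta)=\sqrt\mu\,(\Psi,\ \epsilon\Psi u+\epsilon\nabla_S\Psi)$, where $\Psi=\langle f_*-h,\sigma_u\rangle$. ∎

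By this lemma the flows (1) and (5) are locally Lipschitz in the variables $(\log\mu,u)$, for the supremum norm over neurons, also when $m=\infty$. The loss decreases, so these variables have bounded velocities. The flows therefore exist for all time and are unique.

**Critical values.** We have $|\nabla_SF|^2=|\nabla F|^2-(\alpha\cdot\nabla F)^2$, which does not depend on $d$. So the critical values are those of a polynomial on $\mathbb S^r$, and there are finitely many.

**Lemma A.2 (Level sets).** *Let $I$ be a compact interval containing no critical value of $\pm F$. There is $c_I>0$ such that, whenever $\|f_t\|\le c_I$, every neuron with $\epsilon F\in I$ has $\frac d{dt}\epsilon F\ge c_I$. During such a period, neurons cross $I$ in bounded time and the superlevel sets at levels in $I$ are forward invariant.*

*Proof.* By (2) and Lemma A.1(a), $\frac d{dt}\epsilon F\ge|\nabla_SF|^2-C\|f\|$. The first term is bounded below on the compact set $\{\alpha:|\alpha|\le1,\ \epsilon F\in I\}$. ∎

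**Assumption 2 for homogeneous $F$.** Let $q=F(\alpha/|\alpha|)$. Along the flow, $\frac d{dt}|\alpha|=kq|\alpha|^{k-1}(1-|\alpha|^2)$, and $\alpha/|\alpha|$ performs gradient ascent of $F$ on $\mathbb S^{r-1}$ at speed $|\alpha|^{k-2}$. If $q(0)>0$, then $|\alpha|\to1$ and $q$ increases to a critical value of $F$ on $\mathbb S^{r-1}$. For small $\eta_0$, the only such value above $\kappa-2\eta_0$ is $\kappa=b$.

**Proof of Lemma 4.2.** Let $\sigma=\sum_j\hat\sigma_jh_j$ and $H_j(\alpha)=\Pi h_j(u\cdot x)$. These functions are smooth in $\alpha$ and are orthogonal for different $j$. Let $X$ be the inner product of two independent uniform points of $\mathbb S^{d-r-1}$. Then
$$\langle H_j(\alpha),H_j(\alpha')\rangle=\mathbb E\Big(\alpha\cdot\alpha'+\sqrt{1-|\alpha|^2}\sqrt{1-|\alpha'|^2}\,X\Big)^j.$$
At $\alpha=\alpha'$ with $|\alpha|\le1/2$, the base has absolute value at most $B=(1+3|X|)/4$. Applying a derivative $\partial$ of order at most $p$ in both variables gives
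$$\|\partial H_j(\alpha)\|^2\le C_p(1+j)^{2p}\,\mathbb EB^{(j-2p)_+}.$$
The sum over $j$ is at most $C_p\mathbb E(1-|X|)^{-2p-1}$. This is bounded for large $d$, since $X$ has density proportional to $(1-X^2)^{(d-r-3)/2}$. By orthogonality, $\sum_j\hat\sigma_j\partial H_j$ converges in $L^2$ uniformly in $\alpha$ and has bounded norm. Pairing with $h$ proves the lemma. ∎

## B Initialization

**Lemma B.1.** *For each fixed $\eta\in(0,1/2)$ the following hold w.h.p. When $m=\infty$ they hold for all large $d$.*

*(a) $\operatorname{avg}e^{(1-\eta)S}\le d$ and $\max S\le(1+\eta)\log m$. The fraction of neurons outside the core is at most $e^{-\vartheta^2\ell/3}\le\zeta^2$.*

*(b) A fraction at least $e^{-\ell}$ of the neurons has $\epsilon=1$, $q(0)\ge\kappa-\eta$ and $(1-\eta)\ell\le S\le\ell$.*

*(c) $\operatorname{avg}(1+S)^{k-1}\lesssim1$. For each fixed bounded continuous $h$, the average of $h(\sqrt d\,\alpha(0))$ is within $o(1)$ of the mean of $h$ under $N(0,I_r)$.*

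*(d) $\|f_0\|^2+\|\tilde f_0\|^2\le d^{-k}$.*

*Proof.* Write a standard Gaussian vector as its norm times an independent uniform direction. Jensen's inequality in the squared norm gives $\mathbb Ee^{cS}\le(1-c)^{-r/2}$ for $0<c<1$. Part (a) follows from Markov's inequality, a union bound and $\ell\ge C_0\log d$. Part (c) follows from Chebyshev's inequality and the convergence of $\sqrt d\,\alpha(0)$ to a Gaussian.

The density of $S$ is comparable to $s^{r/2-1}(1-2s/d)^{(d-r)/2-1}$, which is $e^{-(1+o(1))s}$ for $1\ll s\ll d$. The sign and the direction of $\alpha(0)$ are uniform and independent of $S$. So the event in (b) has probability at least $e^{-(1-\eta/2)\ell}\gg1/m$, and Chebyshev's inequality applies.

For (d), the signs are independent and centered, so both squared norms have mean $O(1/m)$. ∎

We work on these events from now on. Since the loss decreases, (d) gives
$$\|f_t\|^2\le2\langle f_t,f_*\rangle+o(1)\quad\text{and}\quad\|f_t\|\lesssim1\qquad\text{for all }t. \tag{8}$$

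## C Dynamics of the symmetrized network

**Proof of Lemma 5.1.** We drop the checks. Define
$$\tilde\beta(t)=\sup_{|\alpha|\le1/2}|\nabla G_t(\alpha)|\,y^{-(k-2)/4}.$$
Let $[0,t_0]\subset[0,K\Lambda]$ be the longest interval on which the following induction hypothesis holds: $\int_0^t\tilde\beta^2\le1/d$, and all core particles have $y\le\rho^2$ and $\frac12\le\mu\le2$. We improve each of these bounds, which forces $t_0=K\Lambda$.

*Step 1: overlaps.* By (2) and Young's inequality,
$$\dot y\le Cy^{k/2}+\tilde\beta^2\le C\rho^{k-2}y+\tilde\beta^2.$$
With (4), this gives $y(t)\le C_1y(0)$ for a constant $C_1$ independent of $\vartheta$. Since $y(0)\le2\vartheta^2\rho^2$, a small $\vartheta$ gives $y\le\rho^2/2$. Lemma B.1(c) also gives $\operatorname{avg}_{\mathcal C}y^{k-1}\lesssim d^{1-k}$.

*Step 2: dissipation.* Let $D(t)=\mathcal L(\tilde f_0)-\mathcal L(\tilde f_t)$, so that $\dot D=\operatorname{avg}_{\mathcal C}\mu(2\tilde\Psi^2+|\nabla_S\tilde\Psi|^2)$. We have
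$$\frac d{dt}\langle\tilde f,f_*\rangle=\operatorname{avg}_{\mathcal C}\mu\,(2F\tilde\Psi+\nabla_SF\cdot\nabla_S\tilde\Psi)\le\tfrac12\dot D+C\operatorname{avg}_{\mathcal C}y^{k-1}.$$
Insert this into $D=\frac12\|\tilde f_0\|^2-\frac12\|\tilde f_t\|^2+\langle\tilde f_t-\tilde f_0,f_*\rangle$ to obtain
$$D(t)+\|\tilde f_t\|^2\lesssim\Lambda d^{1-k}=o(d^{-k/2}). \tag{9}$$
By the Cauchy–Schwarz inequality,
$$\operatorname{avg}_{\mathcal C}d\,|\alpha(t)-\alpha(0)|^2\lesssim d\,t\,D(t)\lesssim\Lambda^2d^{2-k}=o(1). \tag{10}$$

*Step 3: Taylor coefficients.* Let $p=\lceil k/2\rceil$. By Lemma 4.2 and (9), there is a vector-valued polynomial $Q=Q_t$ of degree at most $p-2$ such that, for $|\alpha|\le1/2$,
$$\nabla G=Q(\sqrt d\,\alpha)+O(d^{-k/4}|\alpha|^{p-1}),\qquad\nabla^2G=\sqrt d\,(\nabla Q)(\sqrt d\,\alpha)+O(d^{-k/4}|\alpha|^{p-2}). \tag{11}$$
Let $[Q]$ be the Euclidean norm of its coefficients. Fix a Lipschitz function $0\le\psi\le1$ on $\mathbb R^r$ that equals one on the unit ball and vanishes outside the ball of radius two. Apply Lemma B.1(c) and (10) to the products of $\psi$ with the monomials of degree at most $2p-4$. This gives, uniformly in $t\le t_0$,
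$$\operatorname{avg}_{\mathcal C}(\psi|Q|^2)(\sqrt d\,\alpha)\gtrsim[Q]^2,\qquad\operatorname{avg}_{\mathcal C}\psi(\sqrt d\,\alpha)\gtrsim1.$$

Where $\sqrt d\,|\alpha|\le2$, both $\nabla F$ and the first remainder in (11) are $O(d^{(1-k)/2})$. So $|Q(\sqrt d\,\alpha)|\lesssim|\nabla_S\tilde\Psi|+d^{(1-k)/2}$ there. At the same points, $|G(0)|\lesssim|\tilde\Psi|+[Q]+d^{(1-k)/2}$. Averaging the squares of these two bounds against $\psi$ yields
$$[Q]+|G(0)|\lesssim\omega:=\dot D^{1/2}+d^{(1-k)/2}.$$
By (9), $\int\omega^2\lesssim\Lambda d^{1-k}$ and $\int\omega\lesssim\Lambda d^{(1-k)/2}=o(1)$.

*Step 4: bounds on the potential.* Since $p-2\le k/2-1\le p-1$ and $1/d\le y\le1$, equation (11) gives $|\nabla G|\lesssim\omega\,(dy)^{(k-2)/4}$. Hence
$$\int\tilde\beta^2\lesssim d^{k/2-1}\int\omega^2\lesssim\Lambda d^{-k/2}=o(1/d).$$
Also $|G|\le|G(0)|+\tilde\beta y^{k/4}\le\tilde\gamma+y^{k/2}$, where $\tilde\gamma=|G(0)|+\tilde\beta^2$ has integral $o(1)$. This proves (b).

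For $|\alpha|\le2\rho$, equation (11) gives $|\nabla^2G|\lesssim\omega\sqrt d\,(\sqrt d\rho)^{k/2-2}$. Here we use that $\nabla Q$ has degree at most $p-3\le k/2-2$, and vanishes if $p=2$. The time integral of this bound is $O((\sqrt d\rho)^{-k/2})=o(1)$. On the same set, the bounds in (b) have integral $o(1)$, and $F$ and its first two derivatives are $O(\rho^{k-2})=O(1/\Lambda)$. This proves (c).

Finally, $|F|+|\nabla F|\lesssim\rho^{k-1}$ on this set. So $\int(|\tilde\Psi|+|\nabla_S\tilde\Psi|)=o(1)$ along every core trajectory. This gives (a) and $\mu=1+o(1)$, and closes the induction. ∎

## D Coupling with the symmetrized network

We first record an inequality that uses the favorable sign of the interaction, as in [MHD+23, ZXDF26].

**Lemma D.1.** *Let the particles $\theta_i'$ start at $\theta_i(0)$ and follow $V_{h_t}$, for a given path $h_t$. For a set $\mathcal A$ of neurons put*
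$$z=\theta-\theta',\quad\Delta^2=\operatorname{avg}_{\mathcal A}|z|^2,\quad N=\operatorname{avg}_{\mathcal A}(\mu+\mu'),\quad e=f-h-\operatorname{avg}_{\mathcal A}(\phi(\theta)-\phi(\theta')).$$
*If $|V_h(\theta_i)-V_h(\theta'_i)|\le L(t)|z_i|$ on $\mathcal A$, then*
$$\frac d{dt}\Delta^2\le2L\Delta^2+\|e\|^2+CN^{1/2}\Delta^3,\qquad\|f-h\|\le\|e\|+CN^{1/2}\Delta.$$

*Proof.* Let $P=\operatorname{avg}_{\mathcal A}(\phi(\theta)-\phi(\theta'))$, and write $\operatorname{avg}_{\mathcal A}D\phi(\theta)z=P+R$. Lemma A.1 and Hölder's inequality give $\|P\|\lesssim N^{1/2}\Delta$ and $\|R\|\lesssim N^{1/4}\Delta^{3/2}$. We have $f-h=P+e$ and $\dot z=V_h(\theta)-V_h(\theta')-D\phi(\theta)^*(f-h)$. Therefore
$$\frac12\frac d{dt}\Delta^2\le L\Delta^2-\langle P+e,P+R\rangle\le L\Delta^2+\frac14\|e-R\|^2.\qquad∎$$

**Proof of Lemma 6.1.** The event of Lemma 5.1 depends only on the signs and initial overlaps. By Claim 4.1, Markov's inequality and $m\ge d^{6k}$, w.h.p.
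$$\int_0^{K\Lambda}\|\check f-\tilde f\|^2\le\zeta^2.$$
Apply Lemma D.1 with $\mathcal A=\mathcal C$ and $h=\tilde f$. Then $\|e\|\lesssim Z+\|\check f-\tilde f\|$, so $\int_0^\tau\|e\|^2\lesssim\Lambda\zeta^2$.

Consider the longest initial part of $[0,\tau]$ on which $\sup_{\mathcal C}|z_i|\le d^{-1/2}$ and $\Delta\le1/\Lambda$. The segment from $\check\theta_i$ to $\theta_i$ then has $|a|\asymp|w|\asymp1$ and $|\alpha|\le2\rho$. So Lemma 5.1(c) allows $L=C\lambda$, and $N\lesssim1$. Grönwall's inequality gives
$$\Delta^2\lesssim\Lambda\zeta^2\ll\Lambda^{-2},\qquad\int\|f-\tilde f\|^2\lesssim\Lambda^2\zeta^2\le d^{-k-2}.$$
For a single core neuron, $|\dot z_i|\lesssim\lambda|z_i|+\|f-\tilde f\|$. Hence $|z_i|\lesssim\Lambda^{3/2}\zeta\ll d^{-1/2}$. Both bounds have improved, so they hold on all of $[0,\tau]$.

The statements about core neurons and $M$ now follow from Lemma 5.1(a). We have $\langle f,f_*\rangle=\operatorname{avg}\epsilon\mu F=O(\rho^k+\zeta)$, so $\|f\|=o(1)$ by (8). Finally, Lemma 5.1(b) and Lemma A.1(a) give (6) with
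$$\beta=\tilde\beta+Cd^{(k-2)/4}\|f-\tilde f\|,\qquad\gamma=\tilde\gamma+C\|f-\tilde f\|.$$
The bound on $\int\|f-\tilde f\|^2$ gives the stated integrals. ∎

## E Search, alignment and amplification

We compare with $\dot Y=cY^{k/2}$. Its solution is $Y(0)(1-t/t_b)^{-2/(k-2)}$, where $t_b=2Y(0)^{1-k/2}/((k-2)c)$. For $c=2k\kappa$ and $Y(0)=2S/d$, the blow-up time is $A(S)$. We also use that, for every neuron and $t\le\tau$,
$$\frac d{dt}\log\mu=2\epsilon F+o(1)\le2b+o(1). \tag{12}$$

**Proof of Lemma 6.2.** Take $\eta'$ much smaller than $\eta$. While $|\alpha|\le\eta'$, inequality (7) gives
$$y(t)\le y(0)+o(1/d)+(2k\kappa+C\eta')\int_0^ty^{k/2}.$$
Since $S\ge\vartheta^2\ell\to\infty$, the first two terms equal $(1+o(1))2S/d$. The comparison solution blows up after time $(1-\eta/2)A(S)$. So $y\le C_\eta y(0)=o(1)$ on the stated interval, and the condition $|\alpha|\le\eta'$ persists. On this interval $\int y^{k/2}\le C_\eta y(0)=o(1)$, so $\log\mu=o(1)$ by (7). ∎

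**Proof of Lemma 6.3.** Put $X=|\alpha|^2$, and work while $q\ge\kappa-2\eta$ and $\rho/4\le|\alpha|\le\eta$. Then $y\le2X$, and (7) gives
$$X(t)\ge X(t_0)-o(1/d)+(2k\kappa-C\eta)\int_{t_0}^tX^{k/2}.$$
Thus $X\ge(1-o(1))X(t_0)$, and comparison gives the bound on the duration. Since $X\le\eta^2$, we also get $\int X^{k/2}\lesssim\eta^2$. Hence $\mu\asymp\mu(t_0)$ by (7).

It remains to keep $q$ large. Let $n$ be the gradient of $\epsilon F_k$ on $\mathbb S^{r-1}$ at $\alpha/|\alpha|$. By (2) and (6),
$$\frac d{dt}\frac\alpha{|\alpha|}=|\alpha|^{k-2}n+v,\qquad|v|\lesssim|\alpha|^{k-1}+\beta|\alpha|^{k/2-2}.$$
Therefore
$$\dot q=|\alpha|^{k-2}|n|^2+n\cdot v\ge-\frac{|v|^2}{4|\alpha|^{k-2}}\ge-C\big(X^{k/2}+\beta^2/\rho^2\big).$$
The total decrease of $q$ is at most $C\eta^2+o(1)<\eta$. So the working conditions persist until $|\alpha|=\eta$ or $t=\tau$. ∎

Call a neuron *aligned* if $\epsilon F\ge b_0/2$. A neuron that reaches $|\alpha|=\eta$ in Lemma 6.3 has $\epsilon F\ge\kappa\eta^k/2$. By Lemma A.2 it becomes aligned within time $C_\eta$ and stays aligned, as long as $t\le\tau$.

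**Proof of Lemma 6.4.** It suffices to prove (a) and (b) with $C\eta$ in place of $\eta$.

*(a)* Let $t\le\min(\tau,(1-3\eta)\Lambda)$. We claim that every neuron outside the core satisfies
$$\mu(t)\le2+2e^{(1-\eta)S-b\eta\Lambda}. \tag{13}$$
Suppose first that $S\le s_*/\eta$, and put $S'=\min(S,\log m)$. Lemma B.1(a), with a smaller parameter, and Lemma 6.2 show that $\mu\le2$ until time $(1-2\eta)A(S')$. By definition $\Lambda\le A(S')+S/2b$. Hence
$$t-(1-2\eta)A(S')\le(1-2\eta)S/2b-\eta\Lambda,$$
and (12) gives (13).

If $S>s_*/\eta$, then $\log m>s_*$ by Lemma B.1(a). So $b\Lambda\le\frac32s_*\le\frac32\eta S$, and (13) follows from $\log\mu\le3b\Lambda$.

Averaging (13) gives $Z(t)\le2\zeta^2+2d\,e^{-b\eta\Lambda}<\zeta$. Thus $\tau\ge(1-3\eta)\Lambda$.

*(b)* The neurons of Lemma B.1(b) lie outside the core. By Lemma 6.3, unless $\tau$ occurs first, they are all aligned by time $(1+C\eta)A(\ell)$. At that time their total mass is at least $c_\eta e^{-\ell}$. By (12) it then grows at exponential rate at least $b_0/2$. Since $Z\le1$ on $[0,\tau]$, the first bound follows.

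Now suppose that Assumption 2 holds. These neurons pass through the compact set $\{|\alpha|=\eta,\ q\ge\kappa-2\eta\}$. By monotonicity and compactness, the flow in Assumption 2 carries this set into $\{F\ge b-\eta/4\}$ in a time that depends only on $\eta$. The actual overlaps obey the same equation up to an error $O(\|f\|)=o(1)$. So they reach $\{F\ge b-\eta/2\}$, and they stay there by Lemma A.2. The growth rate is then at least $2(b-\eta)$, which gives the second bound.

*(c)* Lemma 6.1 gives $T_m>\tau$. By (b) we have $\tau<K\Lambda$, so $Z(\tau)=\zeta$. We claim that every neuron that is not aligned at time $\tau$ has $\log\mu(\tau)\le o(\ell)$. By passing to subsequences, it suffices to treat two cases.

If $\ell\asymp s_*$, then $\Lambda\asymp\ell$. Fix a small $\eta>0$. By Lemma A.2, such a neuron has $\epsilon F\le\eta$ except during a bounded time. So $\log\mu\le3\eta K\Lambda$ by (12). Since $\eta$ is arbitrary, the claim follows.

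If $\ell=o(s_*)$, then $\tau\le(1+o(1))A(\ell)$ by (b), and all neurons have $y(0)\le(1+o(1))\rho^2$. Fix a small $\eta$, and follow a neuron until it first has both $|\alpha|\ge\rho/2$ and $q\ge\kappa-\eta$. Before then, on every interval with $\rho/2\le|\alpha|=o(1)$, inequality (7) gives
$$\dot y\le2k(\kappa-\eta/2)y^{k/2}+\beta^2/\eta.$$
Each such interval starts with $y\le(1+o(1))\rho^2$, so the comparison solution blows up only after time $(1+c\eta)A(\ell)$. Hence $y\le C_\eta\rho^2$ and $\mu\le2$ during this period. If the period ends before $\tau$, then Lemma 6.3 and the remark after its proof keep $\mu\le C_\eta$ until the neuron is aligned. This proves the claim.

The neurons outside the core that are not aligned therefore have total mass at most $e^{-\vartheta^2\ell/3+o(\ell)}\le\zeta/2$. So aligned neurons have mass at least $\zeta/2$ at time $\tau$.

On $[\tau,T_m)$ we have $\|f\|^2\le3\delta$ by (8). If $\delta_0$ is small, these neurons stay aligned by Lemma A.2, and they have $\epsilon\Psi\ge b_0/4$. Using (2) and (3),
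$$\tfrac12\zeta\,e^{b_0(t-\tau)/2}\le M(t)\le2+2\delta(t-\tau).$$
This forces $T_m-\tau\lesssim\log d$. ∎

## F Coupling with the infinite-width network

We prove Theorem 3.2(b). Here $\log m>s_*$, so the two networks have the same $\ell=s_*$, the same core, and $\Lambda=\Lambda_\infty\asymp s_*$. Let $\tau^\infty$ be the time $\tau$ of the limit, and put $T^+=T_\infty+d^{1/7}$.

Let $\bar\theta_i$ be the neuron of the limit that starts at $\theta_i(0)$. These *copies* are i.i.d. For a fixed set $\mathcal A$ of initial points, define
$$\xi_{\mathcal A}=\operatorname{avg}_{\mathcal A}\phi(\bar\theta)-\mathbb E[\mathbf 1_{\mathcal A}\phi(\bar\theta)],\qquad\Delta_{\mathcal A}^2=\operatorname{avg}_{\mathcal A}|\theta-\bar\theta|^2.$$
We omit the subscript when $\mathcal A$ contains all neurons. Then
$$\mathbb E\|\xi_{\mathcal A}\|^2\lesssim m^{-1}\,\mathbb E[\mathbf 1_{\mathcal A}\bar\mu^2]. \tag{14}$$

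Put $\mathcal E(t)=\int_0^t\|f-f^\infty\|^2$. On $[0,T^+]$ both outputs move at speed $O(M)=O(d)$, by (2), (3) and (8). It therefore suffices to prove that $\mathcal E(T^+)\le e^{-c\Lambda}$ w.h.p.

### F.1 A Grönwall bound

**Lemma F.1.** *Fix $t_2\in[0,\tau^\infty]$ and let $W=T^+-t_2+d^{2/7}$. There is a constant $C$ such that w.h.p.*
$$\mathcal E(T^+)-\mathcal E(t_2)\le e^{CW}\Big(\Delta(t_2)^2+\int_{t_2}^{T^+}\|\xi\|^2\Big),$$
*provided the right side is at most one.*

*Proof.* The mass $M^\infty$ is at most $2$ until $\tau^\infty$, and it grows at most linearly by (3). Since $T^+-\tau^\infty\le2d^{1/7}$, we get $\int_{t_2}^{T^+}(1+M^\infty)\lesssim W$. By Lemma A.1(c), Lemma D.1 applies to all neurons with $h=f^\infty$, $L=C(1+M^\infty)$ and $e=\xi$.

By Markov's inequality, $\operatorname{avg}\bar\mu(t_2)\le d$ w.h.p. Masses grow at a bounded exponential rate, so $N\le e^{C'W}$ while $\Delta\le1$. While $\Delta\le e^{-C'W}$, the cubic term is $O(\Delta^2)$ and Grönwall's inequality applies. For large $C$, the proviso keeps $\Delta$ in this range. The bound on $\|f-h\|$ in Lemma D.1 finishes the proof. ∎

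Take $t_2=0$. Then $W\lesssim\Lambda$, $\Delta(0)=0$ and $\mathbb E\int\|\xi\|^2\le e^{C\Lambda}/m$. This proves Theorem 3.2(b) for a large constant $c_+$.

### F.2 The sharp constant

Let Assumption 2 hold and fix $c_+>1$. Fix $\eta_1\in(0,b/3)$ such that $[b-2\eta_1,b)$ contains no critical value of $\pm F$. We first choose a small $\eta$, depending on $c_+$, and then a small $\nu$, depending on $\eta$. Put
$$t_*=A(s_*)=2\Lambda/k,\qquad t_1=t_*+\eta\Lambda,\qquad t_2=(1-\nu)\Lambda.$$
By Lemma 6.4(a), w.h.p. $t_2\le\min(\tau,\tau^\infty)$.

Call a neuron a *candidate* if $|A(S)-t_*|\le\eta\Lambda/2$. Candidates have $S=s_*+O(\eta\Lambda)$. Let $\mathcal G$ be the set of candidates whose copy has $\epsilon F\ge b-2\eta_1$ at time $t_1$. Let $\mathcal R$ contain all other neurons outside the core. These are fixed sets of initial points.

*Step 1: mass bounds.* Use Lemma 6.2 with an arbitrarily small parameter, together with (12). The neurons that the lemma excludes have an arbitrarily small ratio $A(S)/\Lambda$. So in either network, uniformly outside the core and for $t\le t_2$,
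$$\log\mu(t)\le2\int_{\min(t,A(S))}^t\epsilon F+o(\Lambda)\le2b\,(t-A(S))_++o(\Lambda). \tag{15}$$

Call a set of neurons *$c$-light* if $\log\mu\le S-c\Lambda$ on it in both networks. Combining this with $\log\mu\le3b\Lambda$ gives $\log\mu\le(1-c')S-c\Lambda/2$ for a small $c'$. By Lemma B.1(a), a $c$-light set therefore has mass at most $e^{-c\Lambda/3}$ in the finite network, among the copies, and in the limit.

We have $2b(\Lambda-A(S))\le S$ for all $S$, and $S\gtrsim\Lambda$ outside the core. So (15) gives the following.

1. On $[0,t_1]$, the set $\mathcal C^c$ is $c$-light with $c$ independent of $\eta$, because $t_1\le5\Lambda/6$.
2. On $[0,t_2]$, the set $\mathcal C^c$ is $b\nu$-light.
3. On $[0,t_2]$, the non-candidates in $\mathcal C^c$ are $c$-light with $c$ independent of $\nu$. Indeed, strict convexity gives $A(S)+S/2b\ge(1+c_\eta)\Lambda$ for these neurons.

*Step 2: the core.* By uniqueness, the limit is invariant under orthogonal transformations of the last $d-r$ coordinates. So for every unit vector $v$, the mass-weighted average of $|v\cdot u'|$ over its core neurons $u'$ is $O(\rho)$. The remaining mass is at most $\zeta$. By Lemma A.1(c), the spherical Hessians of $\Psi^\infty$ and $F$ differ by $o(1)$, uniformly on the sphere and on $[0,t_2]$.

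A core neuron and its copy stay within $o(1)$ of their common initial point. There $|\alpha|=o(1)$, so $\Psi^\infty$ and its first two derivatives are $o(1)$. Lemma D.1 applies to $\mathcal C$ with $L=o(1)$ and $\Delta_{\mathcal C}=o(1)$. It gives
$$\Delta_{\mathcal C}(t)^2+\mathcal E(t)\le e^{o(\Lambda)}\int_0^t\|e\|^2,\qquad e=\xi_{\mathcal C}+\operatorname{avg}_{\mathcal C^c}\phi(\theta)-\mathbb E[\mathbf 1_{\mathcal C^c}\phi(\bar\theta)]. \tag{16}$$
By item 1 and (14), w.h.p. $\mathcal E(t_1)\le e^{-c_1\Lambda}$, with $c_1$ independent of $\eta$.

*Step 3: candidates up to time $t_1$.* Put
$$\chi_i=\operatorname{dist}(u_i,\bar u_i)+|\log(\mu_i/\bar\mu_i)|.$$
Let $L_i\ge0$ be an upper bound for the Hessian of $\epsilon_i\Psi^\infty$ along the geodesic from $u_i$ to $\bar u_i$. By (2), the distance grows at rate at most $L_i\operatorname{dist}+C\|f-f^\infty\|$. The logarithm changes at rate $O(\operatorname{dist}+\|f-f^\infty\|)$. Hence, for $t'\le t\le t_2$,
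$$\chi_i(t)\le\exp\Big(\int_{t'}^tL_i+o(\Lambda)\Big)\big(\chi_i(t')+\mathcal E(t)^{1/2}\big). \tag{17}$$

We use (17) while $\chi_i\le1/d$. The resulting bounds are exponentially small, so this condition persists. By Lemma 6.2, the copy of a candidate has $|\alpha|=o(1)$ until time $t_*-\eta\Lambda$. So $L_i=o(1)$ until then, and $L_i\lesssim1$ afterwards. For small $\eta$, all candidates satisfy
$$\chi_i\le e^{C\eta\Lambda-c_1\Lambda/2}\le e^{-c_1\Lambda/4}\qquad\text{on }[0,t_1].$$

A candidate outside $\mathcal G$ therefore has $\epsilon F<b-\eta_1$ at time $t_1$ in both networks. By Lemma A.2 the same holds on all of $[0,t_1]$. Since $t_1-A(S)\ge\eta\Lambda/2$, the first bound in (15) gives $\log\mu\le S-\eta_1\eta\Lambda/2$ on $[0,t_2]$. Together with item 3, this shows that $\mathcal R$ is $c$-light on $[0,t_2]$, with $c$ independent of $\nu$.

*Step 4: the set $\mathcal G$ up to time $t_2$.* By Lemma A.2, for each fixed $\eta'>0$ the copies in $\mathcal G$ have $\epsilon F\ge b-\eta'$ from time $t_1+C_{\eta'}$ on. For $d\ge r+2$, the largest eigenvalue of the spherical Hessian of $\epsilon F$ is a continuous function of $\alpha$ that does not depend on $d$. It is nonpositive where $\epsilon F=b$. Thus we may take $\int_{t_1}^{t_2}L_i=o(\Lambda)$, and (17) gives
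$$\max_{\mathcal G}\chi_i(t)\le e^{o(\Lambda)}\big(e^{-c_1\Lambda/4}+\mathcal E(t)^{1/2}\big),\qquad t\le t_2. \tag{18}$$

The error in (16) satisfies
$$\|e\|\lesssim\|\xi_{\mathcal C\cup\mathcal G}\|+(\operatorname{avg}_{\mathcal G}\bar\mu)\max_{\mathcal G}\chi_i+\operatorname{avg}_{\mathcal R}\mu+\mathbb E[\mathbf 1_{\mathcal R}\bar\mu].$$
On $\mathcal C\cup\mathcal G$ we have $\bar\mu\le e^{s_*+O(\eta\Lambda)}$ by (15), and $\mathbb E\bar\mu\le2$. So for small $\eta$, (14) gives
$$\mathbb E\|\xi_{\mathcal C\cup\mathcal G}\|^2\lesssim e^{s_*+O(\eta\Lambda)}/m\le e^{-(c_+-1)s_*/2}. \tag{19}$$
This is where the exact threshold enters. Substitute item 2, Step 3, (18) and (19) into (16). W.h.p., for a constant $c_2>0$ independent of $\nu$,
$$\Delta_{\mathcal C}(t)^2+\mathcal E(t)\le e^{o(\Lambda)}\big(e^{-c_2\Lambda}+e^{-2b\nu\Lambda/3}\,\mathcal E(t)\big).$$
The last term can be absorbed on the left. Using (18) on $\mathcal G$ and the mass bound on $\mathcal R$, we conclude that
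$$\mathcal E(t_2)+\Delta(t_2)^2\le e^{-c_3\Lambda},$$
with $c_3>0$ independent of $\nu$.

*Step 5: the final interval.* By Theorem 3.1(b), the quantity $W$ in Lemma F.1 is at most $2\nu\Lambda$. On $[t_2,T^+]$ masses grow by a factor of at most $e^{C\nu\Lambda}$. So (14), the computation in (19) and the mass bound on $\mathcal R$ give w.h.p.
$$\int_{t_2}^{T^+}\|\xi\|^2\le e^{(C\nu-c_4)\Lambda},$$
with $c_4>0$ independent of $\nu$. Choose $\nu$ small compared with $c_3$ and $c_4$. Lemma F.1 then gives $\mathcal E(T^+)\le e^{-c\Lambda}$, which completes the proof of Theorem 3.2. ∎
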